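# Sharp Pool-Size Thresholds for Learning Token-Level Drafter Routers from Alignment Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-drafter speculative decoding learns which drafter to use from one of two signals: the accept/reject verdict, or the total variation alignment between drafter and target. We compare these signals for learning a context-dependent router, from a finite class $\Pi$, that assigns one of $K$ black-box drafters to each token. One drafter is scored per token, and alignments vary arbitrarily in a range $0\le\alpha_-<\alpha_+<1$.

Suppose that verdicts are independent given the alignments and the routers' choices, as they are for any deterministic target. We determine exactly when the excess number of target calls after $T$ i.i.d. queries can decay as $T^{-1/2}$, up to factors polynomial in the output length and $\log|\Pi|$. With verdicts, the condition is $K\le 1+1/\alpha_+$. With alignment feedback, it is $K\le\csc^2\big((\arcsin\alpha_+-\arcsin\alpha_-)/2\big)$. For the range $[0.2,0.6]$, these allow 2 and 20 drafters. Beyond its threshold, each signal forces a strictly worse exponent on every adaptive learner.

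We also obtain $\sqrt T$ regret, up to the same threshold for verdicts when $K\ge5$, and up to an explicit smaller one for alignment. Without the independence assumption, both signals have the verdict threshold, and we find the exact exponent for $\alpha_+\le1/2$.

## 1 Introduction

Large language models (LLMs) need one forward pass per generated token. Speculative decoding (SD) reduces this cost by letting a small drafter propose several tokens, which the target checks in one pass without changing its output distribution (Leviathan et al., 2023; Chen et al., 2023). No single drafter suits every context, so recent systems keep a pool.

MetaSD (Kim et al., 2026) selects from the pool with a bandit algorithm. Its main idea is to reward a drafter by its alignment with the target, the *block divergence* (BD), in place of its accepted tokens, the *block efficiency* (BE). For i.i.d. alignments, this improves the coefficient of a logarithmic regret bound against the best fixed drafter. Kim et al. leave context-dependent alignment open and suggest a connection with contextual bandits.

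With context dependence, the natural benchmark is a *router* that chooses the drafter from the text so far. Can a router be learned at the usual contextual-bandit rate while scoring only the drafter in use? And how much does alignment feedback help?

We show that both answers depend on the size of the pool. The number of target calls is not a sum of per-token losses, because a draft token counts only if its predecessors were accepted. A learner must therefore recover correlations along a router's path while seeing one of $K$ drafters at each position. Each signal can do so at the usual rate up to a critical pool size (Table 1).

**Table 1:** Largest pool sizes under Assumptions 1 and 2, for every draft length. The first two columns of values are exact. The last is a sufficient condition.

| Alignment range | Rate $T^{-1/2}$, BE | Rate $T^{-1/2}$, BD | Regret $\sqrt T$, BD |
|---|---|---|---|
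| $[0,\,0.25]$ | 5 | 62 | 49 |
| $[0,\,0.8]$ | 2 | 5 | 2 |
| $[0.2,\,0.6]$ | 2 | 20 | 9 |
| $[0.6,\,0.9]$ | 2 | 17 | 2 |
| $[0.7,\,0.8]$ | 2 | 173 | 25 |

Our results concern token-level routing among black-box drafters with alignments in a known range. They are as follows.

- **Sharp thresholds.** For conditionally independent verdicts, we find the critical pool size of each signal. One criterion covers both: the worst-case value of $\text{mean}^2+K\cdot\text{variance}$ of the signal must be at most one (**Section 2**).
- **Algorithms and lower bounds.** Uniform exploration attains the thresholds, and no adaptive learner passes them. An on-policy algorithm has $\sqrt T$ stopping time regret for an explicit range of pool sizes (**Sections 3.1–3.3**).
- **The role of independence.** If verdicts may be correlated with later alignments, alignment feedback no longer raises the threshold. For $\alpha_+\le1/2$ we find the exact exponent at every pool size (**Section 3.4**).

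## 2 Problem statement

### 2.1 Motivation

A target $p$ and drafters $q_1,\dots,q_K$, with $K\ge2$, map each prefix to a distribution on a finite vocabulary. The prefix includes the prompt. A query generates $B$ tokens.

Each round drafts $N\ge1$ tokens and makes one target call. The drafter may change from one position to the next. A token $v$ drawn from $q$ is accepted with probability $\min\{1,p(v)/q(v)\}$. The first rejected token is replaced by a sample from the normalized residual $(p-q)_+$, and the round ends. After $N$ acceptances, the round ends with a bonus token.

We produce the bonus token by one more draft-and-verify step. This needs no further target call and does not change the output law. Every output position $t$ then has exactly one drafter $a_t$ and one verdict $b_t\in\{0,1\}$. The alignment of drafter $i$ at that position is

$$\alpha_{i,t}=1-d_{TV}\big(p(\cdot\mid x^{<t}),\,q_i(\cdot\mid x^{<t})\big).$$

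**Lemma 1 (Potential verdicts).** *For $t=1,\dots,B$, draw $x^t\sim p(\cdot\mid x^{<t})$. Then, independently for each $i$, draw a bit $b_{i,t}$ with mean $\min\{1,q_i(x^t\mid x^{<t})/p(x^t\mid x^{<t})\}$. Under any selection policy, SD has the same law as the process that outputs $x$ and has verdicts $b_t=b_{a_t,t}$. Given all variables at earlier positions, $b_{i,t}$ has mean $\alpha_{i,t}$.*

We call $(x,b)$ the *array* of the query. Its law does not depend on the policy. The next lemma expresses the stopping time $\tau$, the number of rounds, in terms of the verdicts.

**Lemma 2 (Stopping time).** *Let $M=N+1$ and $\gamma_\ell=\mathbb I[M\mid\ell]-\mathbb I[M\mid \ell-1]$. Then*

$$\tau=B+\sum_I\gamma_{|I|}\prod_{t\in I}b_t,\tag{1}$$

*where $I$ ranges over the nonempty intervals of $\{1,\dots,B-1\}$.*

A contextual bandit with one decision per token optimizes only the terms with $|I|=1$. Yet (1) contains arbitrarily long products as $B$ grows, even when $N=1$.

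### 2.2 Problem formulation

A *router* $\pi$ maps prefixes to $[K]$, and we write $\pi_t=\pi(x^{<t})$. An *instance* consists of a prompt distribution, the models, the length $B$, and a finite router class $\Pi$ with $|\Pi|\ge2$. The learner knows $K,N,B,\Pi$ and the range below, but not the models or the prompt distribution.

**Assumption 1 (Range).** For fixed $0\le\alpha_-<\alpha_+<1$, every alignment lies in $[\alpha_-,\alpha_+]$.

**Assumption 2 (Conditionally independent verdicts).** Let $\mathcal A$ consist of the prompt, all alignments $\alpha_{i,t}$, and all choices $\pi_t$ for $\pi\in\Pi$. Given $\mathcal A$, the vectors $(b_{i,t})_{i\in[K]}$ are independent across $t$, and $\mathbb E[b_{i,t}\mid\mathcal A]=\alpha_{i,t}$.

Assumption 1 is in force throughout. Assumption 2 keeps the coin-flip view of verification used to analyze MetaSD, but allows any dependence among the alignments. It holds whenever the target is deterministic. We remove it in Section 3.4.

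**Definition 1 (Objectives).** Let $J(\pi)$ be the expected stopping time of $\pi$. A learner serves queries with i.i.d. prompts and uses $\tau_j$ rounds on query $j$. Its excess stopping time and regret are

$$\mathrm{Exc}_T=\mathbb E[\tau_{T+1}]-\min_{\pi\in\Pi}J(\pi),\qquad \mathrm{Reg}_T=\sum_{j=1}^T\mathbb E[\tau_j]-T\min_{\pi\in\Pi}J(\pi).$$

The learner may know $T$, may adapt within a query, and need not follow any router in $\Pi$.

**Definition 2 (Rate exponent).** Fix $K,N,\alpha_\pm$, a type of feedback and a family of instances. The exponent $r^\star$ is the supremum of those $r$ for which some learner and constant $C$ satisfy

$$\mathrm{Exc}_T\le C\big(B\ln(2|\Pi|)\big)^C\,T^{-r}$$

for all $T$ and all instances in the family.

The polynomial factor excludes treating each of the $K^B$ drafter sequences as an arm. The corresponding exponent for contextual bandits is $1/2$ for every $K$ (Auer et al., 2002).

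### 2.3 Alignment feedback and the critical pool size

Under **BE feedback**, the learner sees the prompt, the output and the verdicts, and its signal is $y_t=b_t$. Under **BD feedback**, it also sees $y_t=\alpha_{a_t,t}$. These are the per-position quantities that the block divergence reward averages.

If the alignment has mean $m$, the largest possible variance of the signal is

$$v_{BE}(m)=m(1-m),\qquad v_{BD}(m)=(m-\alpha_-)(\alpha_+-m).$$

For either signal, define

$$V=\max_{m\in[\alpha_-,\alpha_+]}\big\{m^2+K\,v(m)\big\}.\tag{2}$$

**Lemma 3 (Critical pool sizes).** *We have $V_{BE}\le1$ if and only if $K\le K_{BE}$, and $V_{BD}\le1$ if and only if $K\le K_{BD}$, where*

$$K_{BE}=1+\frac1{\alpha_+},\qquad K_{BD}=\csc^2\left(\frac{\arcsin\alpha_+-\arcsin\alpha_-}{2}\right).$$

**Theorem 1 (Sharp thresholds).** *Under Assumptions 1 and 2, for every $N\ge1$,*

$$r^\star_{BE}=\tfrac12\iff K\le K_{BE},\qquad\qquad r^\star_{BD}=\tfrac12\iff K\le K_{BD}.$$

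*Up to the critical size, $\mathrm{Exc}_T\le40B^2\sqrt{\log_2|\Pi|/T}$ is attainable. Above it, $0<r^\star<1/2$.*

Thus, when $K_{BE}<K\le K_{BD}$, the two signals lead to different polynomial rates. The theorem follows from Lemma 3 and Theorems 2 and 3 below. All proofs are in Appendix C.

**Closest works.** BanditSpec (Hou et al., 2025) competes with a fixed drafter, assuming either stationary mean accepted lengths or lengths fixed in advance by round number. HedgeSpec (Liu et al., 2026) allows arbitrary text, but scores all $K$ drafters and bounds regret for per-position losses. In statistics, the nearest phenomenon is the transition at erasure rate $1/2$ in lossy population recovery (Polyanskiy et al., 2017). It corresponds to the limiting range $[0,1]$, where both of our formulas equal 2 and the signals are not separated. Appendix B gives further comparisons.

## 3 Method

### 3.1 Algorithm

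We estimate each product in (1) by a product of per-position estimates. The centering constant $c$ depends only on $K,\alpha_\pm$ and the signal, and is given by Lemma 4.

> **Algorithm 1: Route-Explore.** *Input:* $\Pi$, $T$, cutoff $n$.
>
> 1. Serve $T$ queries with independent uniform drafters $a_1,\dots,a_B$.
> 2. For each query and router, compute
> $$\hat y^\pi_t=c+K\,\mathbb I[a_t=\pi_t]\,(y_t-c),\qquad \hat\tau(\pi)=B+\sum_{|I|\le n}\gamma_{|I|}\prod_{t\in I}\hat y_t^\pi.$$
> 3. Form $k=\lceil\log_2|\Pi|\rceil+1$ disjoint groups of $\lfloor T/k\rfloor$ queries. Let $\hat J(\pi)$ be the lower median of the group means of $\hat\tau(\pi)$.
> 4. Use a router minimizing $\hat J$. If $T<k$, use any router.

Ordinary importance weighting discards an interval once the learner departs from $\pi$. Here a departure only inserts the factor $c$, so the remaining positions are still used.

**Theorem 2 (Upper bound).** *With BE feedback, or with BD feedback and Assumption 2, Algorithm 1 satisfies*

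$$\mathrm{Exc}_T\le40B^2\max\{1,V\}^{n/2}\sqrt{\frac{\log_2|\Pi|}{T}}+2B^2\alpha_+^{\,n+1}\,\mathbb I[n<B].$$

*Hence $r^\star\ge1/2$ if $V\le1$, and $r^\star\ge\ln(1/\alpha_+)/\ln(V/\alpha_+^2)$ if $V>1$.*

### 3.2 Lower bound

A learner can evaluate any one router at rate $T^{-1/2}$ by running it. A lower bound for passive data therefore does not settle our problem. The next theorem shows that adaptivity cannot move the threshold.

**Theorem 3 (Lower bound).** *Under Assumptions 1 and 2, $r^\star\le1/2$ for both signals. If $V>1$, there are constants $\rho<1/2$ and $c_0>0$ such that the following holds for infinitely many $T$. For every learner, there is an instance with $\mathrm{Exc}_T\ge c_0T^{-\rho}$ and an instance with $\mathrm{Reg}_T\ge c_0T^{1-\rho}$. Both have $B=O(\ln T)$ and $\ln|\Pi|=O(\ln T)$.*

*For BD feedback, this remains true if the learner sees the full distributions of the target and the chosen drafter at every drafted position, including the discarded ones.*

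### 3.3 Stopping time regret

Uniform exploration may be slow while it lasts. Algorithm 2 instead follows one router for each whole query. For a distribution $P$ on $\Pi$ and a set $S$ of positions, let

$$P_S(\pi)=P\{\pi':\pi'_t=\pi_t\text{ for all }t\in S\},$$

evaluated on the realized text. We use the following constants.

- For BE: $c=\alpha_+$, $A_0=c^2$ and $A_1=c(1-c)$.
- For BD: $c=(\alpha_++\alpha_-)/2$, $A_0=c\kappa$ and $A_1=w\kappa/\sqrt K$, where $w=(\alpha_+-\alpha_-)/2$ and $\kappa=c+w\sqrt K$.

> **Algorithm 2: Route-EXP.** Start with $P$ uniform on $\Pi$, and set $\eta=B^{-2}\sqrt{\ln|\Pi|/(10T)}$. For each query:
>
> 1. Draw a router from $P$ and use it throughout the query.
> 2. For each $\pi$ and interval $I$, compute
> $$Y_I(\pi)=\sum_{S\subseteq I}c^{|I\setminus S|}\,\frac{\mathbb I[a_t=\pi_t\ \forall t\in S]}{P_S(\pi)}\prod_{t\in S}(y_t-c),\qquad U_I(\pi)=\sum_{S\subseteq I}\frac{A_0^{|I\setminus S|}A_1^{|S|}}{P_S(\pi)}.$$
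> 3. Set $\hat\tau(\pi)=B+\sum_I\gamma_{|I|}Y_I(\pi)$ and $\Lambda(\pi)=B+\sum_I\sqrt{U_I(\pi)}$.
> 4. Multiply $P(\pi)$ by $e^{-z(\pi)}$ and normalize, where
> $$z(\pi)=\mathrm{clip}_{[-1,1]}\big(\eta\hat\tau(\pi)\big)-\min\{1,\eta^2\Lambda(\pi)^2\}.$$

**Theorem 4 (Regret upper bound).** *Under Assumptions 1 and 2, Algorithm 2 has $\mathrm{Reg}_T\le7B^2\sqrt{T\ln|\Pi|}$ in each of the following cases:*

1. *BE feedback, with $5\le K\le K_{BE}$;*
2. *BD feedback, with $K\le\big((2-\alpha_+-\alpha_-)/(\alpha_+-\alpha_-)\big)^2$.*

By Theorem 3, $K_{BE}$ is therefore also the exact threshold for $\sqrt T$ regret with verdicts when $K\ge5$. The two signals are separated in regret as well. For the range $[0.2,0.6]$ and $3\le K\le9$, alignment feedback gives $\sqrt T$ regret, whereas verdicts force a larger exponent.

### 3.4 Extension to general targets

When the target samples, the emitted token may determine both its own verdict and later alignments. Assumption 2 can then fail, and the advantage of alignment feedback can be lost.

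**Theorem 5 (General targets).** *Consider all instances that satisfy Assumption 1. For both signals, $r^\star=1/2$ if and only if $K\le K_{BE}$. If $\alpha_+\le1/2$, then for both signals and every $K\ge2$,*

$$r^\star=\min\left\{\frac12,\ \frac{\ln(1/\alpha_+)}{\ln(K/\alpha_+-K+1)}\right\}.$$

For example, $\alpha_+=1/2$ and $K\ge3$ give $r^\star=1/\log_2(K+1)$.

## 4 Discussion

**What lower variance buys.** Kim et al. (2026) attribute the benefit of BD in part to its lower variance. Equation (2) shows why variance matters more for routing. It is multiplied by $K$, and the result compounds along an interval. Verdicts are limited by how high the alignment can be. Under Assumption 2, alignment feedback is limited by how much the alignment varies: $K_{BD}\to\infty$ as the range narrows.

**When extra drafter evaluations are needed.** Scoring all $K$ drafters on the verified text, as HedgeSpec does, restores the rate $T^{-1/2}$ for every pool. Up to the critical size, this extra work does not improve the exponent. Above it, no exploration strategy with one score per token can replace it.

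## Limitations

We count target calls and do not charge for drafting or for synchronizing KV caches. Routers act per token. This coincides with routing per round when $N=1$, but we do not determine the thresholds for per-round routers with $N\ge2$. Drafters whose predictions depend on where a round starts, such as EAGLE, are not covered.

Assumption 1 is a pointwise condition and excludes tokens with perfect alignment. The lower bounds use synthetic models, and we report no experiments. Both algorithms enumerate $\Pi$, and Algorithm 2 also enumerates subsets of positions.

The exact regret threshold remains open for BD feedback, and for BE feedback with $K\le4$. So do the exact exponents above the thresholds under Assumption 2.

## A Overview of appendix

- **Appendix B** discusses related work and the origins of our tools.
- **Appendix C** proves the basic lemmas (C.1) and Theorems 2–5 (C.2–C.5).

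## B Related work

### B.1 Speculative decoding

WhiFlash (Kwon et al., 2026) and SpecRouter (Bhansali et al., 2026) train context-dependent routers from offline labels. We study what can be learned from the selected drafter alone. Evaluating drafters along text drawn from the target, as in Lemma 1, is an established device. It underlies HedgeSpec and the training objective of Zhao and Cai (2026).

### B.2 Bandits and off-policy estimation

Kveton et al. (2015) study product rewards with independent factors. Hu and Wager (2023) obtain minimax rates for evaluating a policy from passive data in a mixing, partially observed process. Their rates are nonparametric whenever the mixing time and the log-overlap are positive. Our cutoff $n$ plays the role of their history length. The product structure in (1) is what allows a parametric regime here.

The estimator in Algorithm 1 combines the unbiased estimator for lossy population recovery (Dvir et al., 2012) with a constant control variate, as in doubly robust estimation (Dudík et al., 2011). We aggregate by median of means (Nemirovsky and Yudin, 1983). Algorithm 2 follows EXP4 (Auer et al., 2002), with a variance bonus in the spirit of EXP4.P (Beygelzimer et al., 2011). Hiding a good policy in a large random class is also used by Sekhari et al. (2021). We analyze our construction by the truncated second-moment method.

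## C Proofs

### C.1 Basic lemmas

**Proof of Lemma 1.** One verification step with drafter $q$ outputs $v$ with verdict 1 with probability $\min\{p(v),q(v)\}$. It outputs $v$ with verdict 0 with probability $(p(v)-q(v))_+$. The array has the same probabilities.

A drafted position becomes an output position exactly when all earlier tokens of its round were accepted. Its drafted prefix is then the output prefix, so the equality in law follows by induction on $t$. Finally, $\sum_v\min\{p(v),q(v)\}=1-d_{TV}(p,q)$. ∎

**Proof of Lemma 2.** Let $R_t$ be the number of consecutive ones in $b_1,\dots,b_t$ that end at $t$. A round ends at each rejection and after every $M$ further acceptances. So position $t<B$ ends a round if and only if $M\mid R_t$, and

$$\tau=1+\sum_{t=1}^{B-1}\mathbb I[M\mid R_t].$$

By telescoping, $\mathbb I[M\mid R_t]=1+\sum_{\ell=1}^t\gamma_\ell\,\mathbb I[R_t\ge\ell]$. Now substitute $\mathbb I[R_t\ge\ell]=b_{t-\ell+1}\cdots b_t$. ∎

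**Proof of Lemma 3.** For BE,

$$m^2+Km(1-m)-1=(1-m)\big((K-1)m-1\big).$$

This is nonpositive throughout the range if and only if $(K-1)\alpha_+\le1$.

For BD, write $\arcsin\alpha_\pm=\theta\pm\zeta$. Then $\alpha_++\alpha_-=2\sin\theta\cos\zeta$ and $\alpha_+\alpha_-=\sin^2\theta-\sin^2\zeta$. Expanding gives

$$(1-m^2)\sin^2\zeta-v_{BD}(m)=(m\cos\zeta-\sin\theta)^2.$$

Hence $K\sin^2\zeta\le1$ implies $V_{BD}\le1$.

Conversely, let $m_0=\sin\theta/\cos\zeta$. It lies in $(0,1)$ because $\theta+\zeta<\pi/2$. Then $v_{BD}(m_0)=(1-m_0^2)\sin^2\zeta>0$, which places $m_0$ inside the range. If $K\sin^2\zeta>1$, we get $m_0^2+Kv_{BD}(m_0)>1$. ∎

**Lemma 4 (Centering).** *Let $F(c,\alpha)=\mathbb E[y^2+(K-1)(y-c)^2]$, where $y=\alpha$ for BD and $y\sim\mathrm{Ber}(\alpha)$ for BE. There is a $c\in[0,1]$ such that $F(c,\alpha)\le V$ for all $\alpha\in[\alpha_-,\alpha_+]$.*

*Proof.* Since $F$ is convex in $\alpha$, it suffices to check the endpoints. Let $\nu$ be a law on $\{\alpha_-,\alpha_+\}$ with mean $m$. The signal then has mean $m$ and variance $v(m)$, so

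$$\mathbb E_\nu F(c,\alpha)=m^2+Kv(m)+(K-1)(m-c)^2.$$

Therefore $\max_\nu\min_c\mathbb E_\nu F=V$. The function $\mathbb E_\nu F$ is convex in $c$ and linear in $\nu$, so the minimax theorem exchanges the two operations. ∎

### C.2 Proof of Theorem 2

**Moments.** Condition on the array. Let $y_t^\pi$ be the signal that drafter $\pi_t$ would produce. The variables $\hat y_t^\pi$ are then independent, with mean $y_t^\pi$ and second moment $(y_t^\pi)^2+(K-1)(y_t^\pi-c)^2$. It follows that

$$\mathbb E\prod_{t\in I}\hat y_t^\pi=\mathbb E\prod_{t\in I}b_{\pi_t,t},\qquad \mathbb E\prod_{t\in I}(\hat y_t^\pi)^2\le V^{|I|}.\tag{3}$$

For BD, the equality uses Assumption 2, and the inequality applies Lemma 4 to each factor. For BE, the equality is immediate. For the inequality, note that $\pi_t$ is determined by earlier positions. Given those positions, the $t$-th factor has mean $F(c,\alpha_{\pi_t,t})\le V$, so we can remove the factors from last to first.

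The same conditioning gives $\mathbb E\prod_{t\in I}b_{\pi_t,t}\le\alpha_+^{|I|}$. There are at most $B^2$ intervals, and $|\gamma_\ell|\le1$. By (1), (3) and Minkowski's inequality, $\hat\tau(\pi)$ has absolute bias at most $\beta$ and standard deviation at most $\sigma$, where

$$\beta=B^2\alpha_+^{n+1}\,\mathbb I[n<B],\qquad \sigma=B^2\max\{1,V\}^{n/2}.$$

**Selecting a router.** We have $k\le3\log_2|\Pi|$. If $T<k$, the claimed bound exceeds $B$ and is trivial. Otherwise each group mean has standard deviation at most $\sigma'=\sigma\sqrt{2k/T}$.

The median deviates from $\mathbb E\hat\tau(\pi)$ by more than $x\sigma'$ only if at least $k/2$ group means do. By Chebyshev's inequality, this has probability at most $(2/x)^k$ for $x\ge1$. For $x\ge4$, a union bound over $\Pi$ gives at most $(4/x)^k\le16/x^2$. Integrating,

$$\mathbb E\max_\pi|\hat J(\pi)-J(\pi)|\le8\sigma'+\beta.$$

The excess is at most twice this quantity, and $16\sqrt6<40$. This proves the displayed bound.

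If $V\le1$, take $n=B$. If $V>1$, take $n=\lfloor\ln T/\ln(V/\alpha_+^2)\rfloor$. Then $V^{n/2}T^{-1/2}\le\alpha_+^n\le T^{-r}/\alpha_+$ with $r=\ln(1/\alpha_+)/\ln(V/\alpha_+^2)$. ∎

### C.3 Proof of Theorem 3

Assume $V>1$. We plant a correlation along the path of one router. Its effect on that router's stopping time will be exponentially larger than its effect on a typical transcript. We include a third variant, (G), for use in Theorem 5.

**Sites.** Choose a rational $m\in(\alpha_-,\alpha_+)$ with $W:=m^2+Kv(m)>1$. A *site* is a drafter–position pair with a hidden state $\omega$. In each instance, the interior sites are all of one of the following kinds.

- **(BD)** The state is $\alpha\in\{\alpha_-,\alpha_+\}$, with mean $m$. The verdict is $b\sim\mathrm{Ber}(\alpha)$, and $y=\alpha$.
- **(BE)** The state and verdict are as in (BD), but $y=b$.
- **(G)** The alignment equals $m$. The state is the verdict $b\sim\mathrm{Ber}(m)$, and $y=b$. Here $v=v_{BE}$, although the learner receives BD feedback.

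In each case $y$ takes two values, with mean $m$ and variance $v=v(m)$. Put

$$\psi(y)=\lambda\big(m+K(y-m)\big).$$

Define $\varphi(\omega)=\psi(y)$ in cases (BD) and (G). In case (BE), define

$$\varphi(\alpha)=\lambda\Big(m+\frac{Kv}{\mathrm{Var}(\alpha)}(\alpha-m)\Big).$$

Choose $\lambda>0$ so that $|\varphi|\le1$. In all three cases, $\mathbb E[\varphi\mid y]=\psi(y)$. For (BE), this holds because $b$ is binary, so that $\mathbb E[\alpha-m\mid b]=\mathrm{Var}(\alpha)(b-m)/v$. Consequently,

$$\mu:=\mathbb E\varphi=\lambda m,\qquad s:=\mathbb E[b\varphi]=\mathbb E[y\psi(y)]=\lambda W,\qquad \chi:=\mu^2+\frac{\mathrm{Var}\,\psi(y)}{K}=\lambda^2W.\tag{4}$$

Thus $s^2=W\chi$. Since $s\le\mathbb Eb<1$, we have $0<\chi<s^2<1$, and

$$\rho:=\frac{\ln s}{\ln\chi}\in\big(0,\tfrac12\big).$$

A *boundary site* has $\alpha$ uniform on $\{\alpha_-,\alpha_+\}$, verdict $b\sim\mathrm{Ber}(\alpha)$, and $\varphi(\alpha_\pm)=\pm1$. Its signal is $b$ in case (BE) and $\alpha$ otherwise. We again set $\psi=\mathbb E[\varphi\mid y]$. Here $\mu=0$ and $\mathbb E[b\varphi]=w=(\alpha_+-\alpha_-)/2$.

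**Null and planted laws.** Let $n$ be a large multiple of $M$, and let $B=n+1$. Positions $1$ and $n$ have boundary sites, and positions $2,\dots,n-1$ have interior sites. We write $\varphi_t,\psi_t,\mu_t$ for the quantities at position $t$. Put

$$\delta=\chi^{(n-2)/2},\qquad\Delta=w^2s^{n-2}.$$

Index the routers by $u\in\{0,1\}^d$, where $d$ is the least integer with $2^d\ge(2K)^n\delta^{-8}$. Thus $d=O(n)$. The prompt contains independent uniform vectors $e_0,\dots,e_d\in\mathbb Z_K^n$, and router $u$ uses the drafter sequence $e_0+\sum_l u_le_l$. These sequences are uniform and pairwise independent. The choice at position $n+1$ does not affect $\tau$.

Under the null law $\mathbb P_0$, the states are independent of one another and of the vectors $e_l$. For each router $\pi$, define the planted law by

$$\frac{d\mathbb P_\pi}{d\mathbb P_0}=1-\prod_{t=1}^n\varphi_t(\omega_{\pi_t,t}).$$

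This is a density, since $|\varphi_t|\le1$ and $\mu_n=0$. Equivalently, every state is drawn as under $\mathbb P_0$, except that the site $(\pi_n,n)$ has alignment $\alpha_+$ with probability

$$\tfrac12\Big(1-\prod_{t<n}\varphi_t(\omega_{\pi_t,t})\Big).\tag{5}$$

**Realization by language models.** At a site whose state is an alignment $\alpha$, the target outputs token $0$. The drafter outputs $0$ with probability $\alpha$ and a special token $\bot$ otherwise.

At an interior position of kind (G), the target is uniform on $\mathbb Z_Q$, where $mQ$ is an integer. Each drafter puts mass $1/Q$ on each point of a cyclic interval of $mQ$ points, and the remaining mass on $\bot$. The intervals have independent uniform offsets. The alignment is then $m$, and $b_{i,t}$ indicates whether $x^t$ lies in the interval of drafter $i$. These $K$ bits are independent $\mathrm{Ber}(m)$ variables, also independent of $x^t$.

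The *hidden data* of a query are its alignments and offsets before position $n$, together with uniform variables that determine the alignments at position $n$. Given the prompt and these data, the rule (5) makes every drafter a function of the prefix. For now, each query has fresh hidden data.

After a prefix containing $\bot$, and at position $n+1$, let the target output $0$ and give every drafter the distribution above with $\alpha=\alpha_-$. Only $\bot$ is ever rejected, so discarded positions reveal nothing. Assumption 1 holds in all cases. In cases (BD) and (BE) the target is deterministic, so Assumption 2 holds too.

**The planted advantage.** We strengthen the learner by revealing the feedback at each position before it chooses the next drafter. We also condition on its internal randomness.

Under $\mathbb P_0$, each visited site is fresh. The pairs $(y_t,b_t)$ are therefore independent with fixed laws, whatever the learner does. Hence every policy has the same expected stopping time $\tau_0$, even conditionally on earlier queries.

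Under $\mathbb P_\pi$, router $\pi$ has expected stopping time $\tau_0-\mathbb E_0[\tau\prod_t\varphi_t]$. Expand $\tau$ by (1). Any term that omits position $1$ or $n$ contributes zero, because $\mu_1=\mu_n=0$. Only $I=\{1,\dots,n\}$ remains, and $\gamma_n=1$. So the planted router has expected stopping time

$$\tau_0-\Delta.\tag{6}$$

**Information in one query.** Under $\mathbb P_0$, the states remain independent given the transcript of a query. At a visited site, $\varphi_t$ has conditional mean $\psi_t(y_t)$. At any other site, it has mean $\mu_t$. The likelihood ratio of the transcript is therefore $1-G^\pi$, where

$$G^\pi=\prod_{t:\,a_t=\pi_t}\psi_t(y_t)\prod_{t:\,a_t\ne\pi_t}\mu_t,\qquad|G^\pi|\le1,$$

and the products run over $t\le n$.

**Lemma 5.** *For any nonnegative weights $f(\pi)$ fixed before the query,*

$$\mathbb E_0\sum_\pi f(\pi)(G^\pi)^2\le\delta^2\|f\|_1+(2K)^{n/2}\|f\|_2.$$

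*Proof.* Fix one of the $(2K)^n$ sequences $\xi=(a_t,y_t)_{t\le n}$, and let $X(\xi)=\sum_\pi f(\pi)G^\pi(\xi)^2$. As a function of $e_0,\dots,e_d$, this is a sum of pairwise independent terms, with the $\pi$-th term in $[0,f(\pi)]$. Its variance is at most $\|f\|_2^2$. Its mean is $g(\xi)\|f\|_1$, where

$$g(\xi)=\prod_{t=1}^n\Big(\tfrac1K\psi_t(y_t)^2+\big(1-\tfrac1K\big)\mu_t^2\Big).$$

Bounding a maximum by the square root of the sum of squares gives

$$\mathbb E\max_\xi\big|X(\xi)-g(\xi)\|f\|_1\big|\le(2K)^{n/2}\|f\|_2.$$

This covers the sequence that the learner actually produces. Along that sequence the signals are independent with fixed laws. Each interior factor of $g$ thus has mean $\chi$, and the two boundary factors are at most one. So $\mathbb E_0\,g\le\chi^{n-2}=\delta^2$. ∎

**Lemma 6.** *For every learner and every $j\le\delta^{-2}$,*

$$\frac1{|\Pi|}\sum_\pi\big|\mathbb E_\pi\tau_j-\tau_0\big|\le7B\delta.$$

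*Proof.* The likelihood ratio after $j$ queries, $L_j^\pi=\prod_{l\le j}(1-G_l^\pi)$, is a $\mathbb P_0$-martingale. Let $\tilde L^\pi$ be this process stopped when it first exceeds $1/\delta$. Let $E_j^\pi$ be the event that it has not stopped by time $j$. Writing $\mathrm{avg}$ for the average over $\pi$, set

$$H_j=\mathrm{avg}\;\mathbb E_0(\tilde L_j^\pi)^2,\qquad h_j=\mathrm{avg}\;\mathbb E_0\big[\mathbb I[E_{j-1}^\pi]\,(L_{j-1}^\pi G_j^\pi)^2\big].$$

Martingale increments are orthogonal, so $H_j=H_{j-1}+h_j$, with $H_0=1$.

Apply Lemma 5, conditionally on the first $j-1$ queries, with

$$f(\pi)=\mathbb I[E_{j-1}^\pi]\,(L_{j-1}^\pi)^2/|\Pi|.$$

We have $\mathbb E_0\|f\|_1\le H_{j-1}$ and $\|f\|_2\le\delta^{-2}|\Pi|^{-1/2}$. The choice of $d$ then gives $h_j\le\delta^2(H_{j-1}+1)$. For $j\le\delta^{-2}$, it follows that

$$H_j+1\le2(1+\delta^2)^j\le2e,\qquad h_j\le2e\delta^2.$$

Since $\mathbb E_0[L_{j-1}^\pi\tau_j]=\tau_0$ and $\tau_j\le B$,

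$$|\mathbb E_\pi\tau_j-\tau_0|=\big|\mathbb E_0[L_{j-1}^\pi G_j^\pi\tau_j]\big|\le B\,\mathbb E_0\big[L_{j-1}^\pi|G_j^\pi|\big].$$

We split the last expectation according to $E_{j-1}^\pi$. On that event, its average is at most $\sqrt{h_j}$ by Cauchy–Schwarz. On the complement, use $|G_j^\pi|\le1$, optional stopping, and $\tilde L^\pi_{j-1}>1/\delta$:

$$\mathbb E_0\big[L_{j-1}^\pi;\,(E_{j-1}^\pi)^c\big]=\mathbb E_0\big[\tilde L_{j-1}^\pi;\,(E_{j-1}^\pi)^c\big]\le\delta\,\mathbb E_0(\tilde L_{j-1}^\pi)^2.$$

The total is at most $B\delta(\sqrt{2e}+2e-1)\le7B\delta$. ∎

**Conclusion.** By (4), $\delta/s^{n-2}=W^{-(n-2)/2}$. Hence $7B\delta\le\Delta/4$ for large $n$. Take $T=\lfloor\delta^{-2}\rfloor-1$. By (6) and Lemma 6, on each of the first $T+1$ queries the learner uses at least $3\Delta/4$ more rounds than the planted router, on average over $\pi$.

To obtain fixed models, add a uniform label from a large finite set to the prompt. Draw the hidden data once for each possible prompt, independently. The transcript can be coupled to the one above unless a label repeats. With enough labels, this changes each expected stopping time by at most $\Delta/4$. Moreover, the average of $\min_{\pi'}J(\pi')$ over these random instances is at most $\tau_0-\Delta$.

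Average also over the learner's randomness. Some fixed instance then has $\mathrm{Exc}_T\ge\Delta/2$, and some fixed instance has $\mathrm{Reg}_T\ge T\Delta/2$. Finally,

$$\Delta=w^2\delta^{2\rho}\ge w^2(3T)^{-\rho},$$

and both $B$ and $\ln|\Pi|$ are $O(n)=O(\ln T)$. In particular, $r^\star\le\rho$.

**The bound $r^\star\le1/2$.** For any $V$, take $B=2$, so that $\tau=2-b_1$. Let $\Pi$ contain the constant routers 1 and 2. Their alignments equal $\alpha_+$ with probabilities $\frac12\pm\varepsilon$ and $\frac12\mp\varepsilon$, and equal $\alpha_-$ otherwise. All other drafters have alignment $\alpha_-$. Realize these laws as above.

Any choice other than the better drafter costs at least $4w\varepsilon$. The two laws of $T$ queries have Kullback–Leibler divergence $O(T\varepsilon^2)$. With $\varepsilon$ a small multiple of $T^{-1/2}$, Le Cam's two-point argument gives $\mathrm{Exc}_T=\Omega(T^{-1/2})$. ∎

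### C.4 Proof of Theorem 4

Condition on the earlier queries and on $\mathcal A$ for the current one. By Lemma 1, the sampled router is independent of the array. The quantities $P_S$, $U_I$ and $\Lambda$ are now fixed. Let $\bar\tau(\pi)$ be the conditional expected stopping time of $\pi$.

**Lemma 7.** *In both cases of Theorem 4,*

$$\mathbb E\hat\tau(\pi)=\bar\tau(\pi),\qquad\mathbb E\hat\tau(\pi)^2\le\Lambda(\pi)^2,\qquad\sum_\pi P(\pi)\Lambda(\pi)^2\le B^4.$$

*Proof.* Fix $\pi$ and write $\alpha_t=\alpha_{\pi_t,t}$. By Assumption 2,

$$\mathbb EY_I=\sum_{S\subseteq I}c^{|I\setminus S|}\prod_{t\in S}(\alpha_t-c)=\prod_{t\in I}\alpha_t.$$

With (1), this proves unbiasedness.

We next show that $\mathbb EY_I^2\le U_I$. Let $h(S)=P_S(\pi)^{-1/2}$, which is nondecreasing in $S$.

For BD, $|y_t-c|\le w$. Minkowski's inequality and then Cauchy–Schwarz give

$$\mathbb EY_I^2\le\Big(\sum_Sc^{|I\setminus S|}w^{|S|}h(S)\Big)^2\le\kappa^{|I|}\sum_Sc^{|I\setminus S|}\big(w/\sqrt K\big)^{|S|}h(S)^2=U_I.$$

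For BE, the condition $5\le K\le K_{BE}$ implies $c=\alpha_+\le1/4$. Put

$$d_t=c-\alpha_t\ge0,\qquad m_t=\mathbb E(b_{\pi_t,t}-c)^2=c(1-c)-(1-2c)d_t.$$

Expand the square, and use independence across positions and $P_{S\cup S'}\le\sqrt{P_SP_{S'}}$. This gives

$$\mathbb EY_I^2\le\sum_{S,S'\subseteq I}h(S)h(S')\prod_{t\in I\setminus(S\cup S')}c^2\prod_{t\in S\triangle S'}c\,d_t\prod_{t\in S\cap S'}m_t.$$

All terms are nonnegative, and $h(S)h(S')\le h(S\cup S')^2$. Grouping by $R=S\cup S'$ yields

$$\mathbb EY_I^2\le\sum_{R\subseteq I}h(R)^2\,c^{2|I\setminus R|}\prod_{t\in R}(m_t+2cd_t).$$

Since $m_t+2cd_t=c(1-c)-(1-4c)d_t\le A_1$, the right side is at most $U_I$. In both cases, Minkowski's inequality now gives $\mathbb E\hat\tau^2\le\Lambda^2$.

Finally, $\sum_\pi P(\pi)/P_S(\pi)$ counts the drafter patterns on $S$ that have positive probability, so it is at most $K^{|S|}$. Thus

$$\sum_\pi P(\pi)U_I(\pi)\le(A_0+KA_1)^{|I|}.$$

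For BE, $A_0+KA_1=c^2+Kc(1-c)\le V_{BE}\le1$. For BD, $A_0+KA_1=\kappa^2\le1$ by the assumed bound on $K$. Minkowski's inequality under $P$ bounds the $L^2(P)$ norm of $\Lambda$ by $B+B(B-1)/2\le B^2$. ∎

**Bounding the regret.** We have $|\mathrm{clip}_{[-1,1]}(x)-x|\le x^2$. So Lemma 7 gives

$$\eta\bar\tau-2\eta^2\Lambda^2\le\mathbb Ez\le\eta\bar\tau,\qquad\mathbb Ez^2\le4\eta^2\Lambda^2.\tag{7}$$

When $\eta\Lambda>1$, the upper bound on $\mathbb Ez$ holds because $z\le0\le\eta\bar\tau$.

Since $z\ge-2$, we have $e^{-z}\le1-z+2z^2$. Let $P_j$ and $z_j$ be the distribution and update for query $j$. Comparing the total weight with the weight of any fixed $\pi^\star$ gives

$$\sum_{j=1}^T\big(\langle P_j,z_j\rangle-z_j(\pi^\star)\big)\le\ln|\Pi|+2\sum_{j=1}^T\langle P_j,z_j^2\rangle.$$

Take expectations, and use (7), Lemma 7 and $\mathbb E\tau_j=\mathbb E\langle P_j,\bar\tau_j\rangle$. We obtain

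$$\eta\,\mathrm{Reg}_T\le\ln|\Pi|+10\eta^2B^4T.$$

The chosen $\eta$ gives $\mathrm{Reg}_T\le2\sqrt{10}\,B^2\sqrt{T\ln|\Pi|}$, and $2\sqrt{10}<7$. ∎

### C.5 Proof of Theorem 5

The BE bound in Theorem 2 does not use Assumption 2, and BD feedback includes the verdicts. That bound therefore applies to both signals. The bound $r^\star\le1/2$ also carries over, since the family of instances has grown. This settles the case $K\le K_{BE}$.

If $K>K_{BE}$, then $V_{BE}>1$. Variant (G) of Appendix C.3 gives $r^\star\le\rho<1/2$ under BD feedback, and hence under BE feedback.

It remains to compute the exponent when $\alpha_+\le1/2$. Let $D(m)=K-(K-1)m$, so that $m^2+Km(1-m)=mD(m)$. This function increases on $[0,1/2]$, so $V_{BE}=\alpha_+D(\alpha_+)$. If $V_{BE}\le1$, the claimed formula equals $1/2$, as required. Otherwise Theorem 2 gives

$$r^\star\ge\frac{\ln(1/\alpha_+)}{\ln\big(D(\alpha_+)/\alpha_+\big)}.$$

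In variant (G), $\varphi(1)=\lambda D(m)$ and $\varphi(0)=-\lambda(K-1)m$. For $m\le1/2$ we have $(K-1)m\le D(m)$, so we may take $\lambda=1/D(m)$. Then (4) gives $s=m$ and $\chi=m/D(m)$, and therefore

$$r^\star\le\frac{\ln(1/m)}{\ln\big(D(m)/m\big)}.$$

Let $m$ increase to $\alpha_+$ through rational values. The two bounds meet, and $D(\alpha_+)/\alpha_+=K/\alpha_+-K+1$. ∎
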